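# A Tight Tradeoff Between Dual Adjustments and Artificial Vertices in Deterministic Scaling for Weighted Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan's scaling algorithm for maximum weight perfect matching makes $O(\sqrt n)$ unit dual adjustments and creates $O(\sqrt n)$ artificial vertices in each scale. For integer weights up to $N=n^{\Theta(1)}$, the two counts add up to $O(\sqrt n\log n)$. We prove that this total is optimal, including the logarithm, among all deterministic algorithms that read the weights one bit per scale and maintain relaxed complementary slackness. The bound holds on bipartite graphs and allows unlimited computation.

If only the artificial vertices that survive the last scale are counted, the optimal total on bipartite graphs is $\sqrt n(\log n)^{3/4\pm o(1)}$. We prove both the lower and the upper bound. These results concern the numbers of unit adjustments and artificial vertices, not the running time of arbitrary algorithms.

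## 1 Introduction

In the maximum weight perfect matching problem (MWPM) we are given a graph with $n$ vertices, $m$ edges and integer weights in $[0,N]$. We seek a heaviest set of disjoint edges covering all vertices. Edmonds [6] solved it in polynomial time with $O(n)$ primal-dual searches, and Gabow [7] implemented one search in $O(m+n\log n)$ time.

Scaling algorithms expose the weights one bit at a time and reuse the dual variables of the previous scale. Gabow and Tarjan obtained $O(m\sqrt n\log(nN))$ time in this way for bipartite graphs [8], and a slightly larger bound for general graphs [9].

Duan [4] simplified the general case by leaving every scale unfinished. His algorithm stops after $O(\sqrt n)$ unit dual adjustments and matches the remaining free vertices to new *artificial* vertices. After the last scale it deletes these and repairs the matching with Edmonds' searches. The running time is $O((m+n\log n)\sqrt n\log(nN))$ [4, Theorem 3.14]. Duan, Pettie and Su [5] used the same device to reach $O(m\sqrt n\log(nN))$, and a recent quantum algorithm [14] builds on their work. Other methods give almost-linear time for weighted bipartite matching [2] and, in a recent preprint, for unweighted matching in general graphs [16].

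Less is known about lower bounds. Hegerfeld and Kratsch [10] showed that shortest augmenting path algorithms can take $\Omega(\sqrt n)$ phases on a path if they choose badly. Konrad, Naidu, Walton and Wang [13] gave a tight example for an auction algorithm. Khalil and Konrad [12] proved lower bounds for algorithms that call a maximal matching oracle. These results are for unweighted graphs, and we know of no earlier lower bound on how free vertices accumulate over many scales.

**Our Result** Let $T$ be the total $\ell_\infty$ movement of the duals, each scale being measured in its own unit. One dual adjustment moves the duals by one unit. (See [15, 18] for the relation between this distance and steepest descent.) Let $C$ be the number of artificial vertices created, and $f$ the number that survive the last scale. With $L$ scales and $D$ adjustments per scale, the analysis in [4, 5] gives $T=O(DL)$ and $f\le C=O(nL/D)$.

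We consider all deterministic algorithms that see one more bit of the weights in each scale and maintain relaxed complementary slackness. They may compute without limit, choose which vertices to leave free, and divide their adjustments among the scales as they wish. For $L=\Theta(\log n)$ and bipartite graphs we prove the following.

1. For fixed $\alpha>0$ and any budget $T_0\in[n^\alpha,n^{1-\alpha}]$, some input forces $T>T_0$ or $C=\Omega(n\log^2n/T_0)$ (Theorem 3.7). So the tradeoff of [4, 5] is optimal throughout this range, and the best worst-case value of $T+C$ is $\Theta(\sqrt n\log n)$.
2. Some input forces $T+f=\Omega(\sqrt n(\log n/\log\log n)^{3/4})$ (Theorem 3.11).
3. There is a rule with $T+f=O(\sqrt n(\log n)^{3/4}(\log\log n)^{1/4})$ (Theorem 4.3).

Thus a scheme that pays for one pass over the graph per unit adjustment, and per final search, can beat Duan's bound only by reabsorbing almost all of its artificial vertices. Even then it gains at most a factor $(\log n)^{1/4+o(1)}$.

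The rule in item 3 solves a convex program in each scale, and we do not claim a faster algorithm. Our lower bounds also do not bound the time of algorithms such as [8, 9], which perform many unit adjustments within one search.

The difficulty in the lower bounds is to make the same vertices pay in every scale. A long path makes one scale expensive, but the algorithm can cut it into short pieces once and for all. We use a thick path instead, whose nearly tight edges form a band. Each new group of bits narrows the band. The path then becomes longer in terms of nearly tight edges, and the old cuts are too far apart.

**Organization** Section 2 defines the model. Sections 3.1–3.3 construct the hard inputs and describe their dual variables. Section 3.4 bounds $C$ and Section 3.5 bounds $f$. Section 4 gives the upper bound.

## 2 Definitions and Basics

### 2.1 Scaling algorithms

The input is a bipartite graph $G$ with $n$ vertices that has a perfect matching. We write the weights as binary fractions $w(u,v)\in[0,1)$, and $w_i$ denotes $w$ truncated after $i$ bits. We write $\log$ for the binary logarithm.

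A *scaling algorithm* is deterministic, knows $G$ and $L$, and starts from any vector $y_0$ of vertex duals. In scale $i=1,\dots,L$ it receives $w_i$. It outputs real duals $y_i$ and a matching $M_i$ of $G$ with the following property.

**Property 1.** (Relaxed Complementary Slackness)

1. $y_i(u)+y_i(v)\ge w_i(u,v)-2^{-i}$ for every edge $(u,v)$.
2. $y_i(u)+y_i(v)\le w_i(u,v)+2^{-i}$ for every $(u,v)\in M_i$.

Let $F_i$ be the set of vertices left free by $M_i$, with $F_0=\emptyset$. Define
$$d_i=2^i\|y_i-y_{i-1}\|_\infty,\qquad T=\sum_{i=1}^L d_i,\qquad C=\sum_{i=1}^L|F_i\setminus F_{i-1}|,\qquad f=|F_L|.$$

### 2.2 The cost of Duan's algorithm

On a bipartite graph the algorithm of [4] forms no blossoms. Undo its reweighting step, divide its weights and duals in scale $i$ by $2^{i+1}$, and discard the artificial edges. The result satisfies Property 1. If scale $i$ makes $D$ dual adjustments, then $d_i\le(D+3)/2$.

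Free artificial vertices are deleted at the end of each scale. So a vertex of $F_i\setminus F_{i-1}$ starts scale $i$ without an artificial neighbor and receives a new one. By [4, Lemma 3.13], $T+C=O(\sqrt n L)$. The final repair takes $f/2$ searches.

That algorithm first multiplies the weights by $n+1$, and has $L=\lceil\log((n+1)N)\rceil$. This does not affect our bounds. Our weights are below $1/2$ and we prescribe only their first $\ell$ bits. If $\ell\le\log N$, the later bits can be chosen to give a multiple of $n+1$ that is at most $(n+1)N$.

## 3 The Lower Bounds

Throughout this section, $0<\alpha\le1/2$ is fixed, $n$ is even, and
$$\ell\le\min\{L,\log n\},\qquad n^\alpha\le T_0\le n^{1-\alpha},\tag{1}$$
where the integer $\ell$ is sufficiently large in terms of $\alpha$. An adversary chooses the bits while watching the algorithm. Since the algorithm is deterministic, this produces one fixed input.

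Fix a smooth function $h$ supported in $[-1,1]$, with $\gamma=h'(0)>0$, such that $h$ and its first three derivatives are bounded by $10^{-3}$. Let $\varepsilon$ be a sufficiently small constant power of $1/2$, and let $\beta=\sqrt\varepsilon$. Hidden constants are independent of $\varepsilon$, except in the values of $k$ below and in the final counts of the two theorems.

### 3.1 The graph

The adversary works in $k$ stages with a ratio $b$. We take $b=1/\varepsilon$ in Section 3.4 and $b=k/\varepsilon$ in Section 3.5. In both cases $k$ is the largest power of two with
$$P:=b^{4k+4}\le2^{\alpha\ell/10}.$$
So $k=\Theta(\ell)$ in the first case and $k=\Theta(\ell/\log\ell)$ in the second. Put
$$W=P^2,\qquad S=P^4,\qquad A_j=b^{-2(k+j)}\quad(1\le j\le k+1).$$
Then $A_j\ge b^2/P$. Let $R$ be the least power of two with $R\ge4WT_0/(\varepsilon Sk)$, and let $K=R/k$. Since $T_0\ge P^{10}$, we have $R\ge P^7$.

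A *line* has left vertices $x$ and right vertices $t$, both numbered $0,\dots,SK-1$. They are grouped as
$$\mathcal L_g=[2Wg-W,\,2Wg+W),\qquad \mathcal R_g=[2Wg,\,2Wg+2W),$$
where the first and last left groups are truncated. Join $\mathcal L_g$ completely to $\mathcal R_{g-1}$ and $\mathcal R_g$.

The *shift* of an edge $(x,t)$ is $u=t-x$. Every edge has $|u|<3W$, and every pair with $|u|\le W$ is an edge. In particular a line has a perfect matching. For $0\le e<K$, *segment* $e$ consists of the vertices numbered in $[eS,(e+1)S)$. An edge belongs to the segment of its left end.

A line has $2SK\le16WT_0/(\varepsilon k^2)\le n$ vertices. The graph $G$ consists of $Q=\lfloor n/(2SK)\rfloor$ disjoint lines, padded with isolated edges. Thus
$$QW\ge\frac{\varepsilon nk^2}{32\,T_0}.\tag{2}$$
The adversary treats each line separately, so we describe one line.

### 3.2 Edge weights

At the start of stage $j$, segment $e$ has a convex *cost function* $c^j_e:\mathbb R\to\mathbb R$, beginning with $c^1_e(v)=v^2/2$. Dots denote derivatives. The *radius* at $v$ is
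$$\rho^j_e(v)=\sqrt{A_j/\ddot c^j_e(v)}.$$
It measures the width of the band of nearly tight edges at precision $A_j$.

A *bump* for segment $e$ in stage $j$ is a function
$$v\mapsto\sigma A_j\,h\Big(\frac{v-a}r\Big),\qquad\text{where }|\sigma|\le1\text{ and }r/4\le\rho^j_e(a)\le4r.$$
In stage $j\le k$ the adversary obtains $c^{j+1}_e$ by adding to $c^j_e$ finitely many bumps whose intervals $[a-r,a+r]$ are disjoint.

**Lemma 3.1.** For any choice of bumps:

1. $\ddot c^j_e>0$, and $\rho^j_e$ is $(1/b)$-Lipschitz.
2. $0.98\,\rho^j_e\le b\rho^{j+1}_e\le1.02\,\rho^j_e$ and $1/P\le\rho^j_e\le b^{-k}$.
3. $|\dot c^j_e(v)-v|\le1$, and $|c^{j'}_e-c^j_e|\le A_j/100$ for $j'>j$.

**Proof.** We use induction on $j$, starting from $\rho^1_e=b^{-k-1}$. Let $\zeta_e=(\ddot c^{j+1}_e-\ddot c^j_e)/A_j$. On the interval of a bump we have $\rho^j_e\in[r/5,5r]$, so $(\rho^j_e)^2|\zeta_e|\le1/40$. Hence $\ddot c^{j+1}_e>0$, and
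$$b\rho^{j+1}_e=\Phi(\rho^j_e,\zeta_e),\qquad \Phi(\rho,\zeta)=\rho\,(1+\rho^2\zeta)^{-1/2}.\tag{3}$$
This gives part 2. Whenever $\rho^2|\zeta|\le1/3$, differentiation gives
$$|\partial_\rho\Phi|\le2,\qquad|\partial_\zeta\Phi|\le\rho^3.\tag{4}$$
So $b\rho^{j+1}_e$ has derivative at most $2/b+125/1000\le1$ in absolute value, which proves part 1.

A bump of stage $j$ is bounded by $10^{-3}A_j$. Its derivative is bounded by $A_j/\rho^j_e\le b^{-k-1}(2/b)^{j-1}$. Summing these geometric series gives part 3. ■

For the rest of Section 3 we multiply all weights and duals by $32P$. Bit $i$ then has value $32P\cdot2^{-i}$. Let $i_j$ be the scale whose bit has value $A_j$. Note that $i_{k+1}\le\log(32P^2)\le\ell$. Stage $j$ takes place just after scale $i_j$.

The *target* of an edge with shift $u$ in segment $e$ is
$$\omega^j=8P+u/P-c^j_e(u/W)\in(4P,12P).$$
We cannot use the targets directly as weights, because a small change of a target may alter bits already revealed. We give up the edges for which this could happen.

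Call an edge *$j$-live* if the fractional part of $\omega^{j'}/A_{j'}$ lies in $[1/4,3/4]$ for all $j'\le j$. Once $c^j$ is known, the adversary reveals the bits up to number $i_j$. A $j$-live edge gets the bits of $\omega^j$, and every other edge gets zeros as its new bits. By Lemma 3.1(3), this agrees with the bits revealed before. The bits after $i_{k+1}$ are arbitrary. An edge is *live* if it is $(k+1)$-live, which depends only on its segment and shift.

**Lemma 3.2.** Every edge has $w\le\omega^{k+1}+A_{k+1}$, and every live edge has $w\ge\omega^{k+1}-A_{k+1}$. In each segment, any $2P+1$ consecutive shifts in $[-W,W]$ include a live one.

**Proof.** The bounds for live edges are immediate. Suppose an edge first fails to be $j$-live at index $j$. Its prescribed bits have total value $0$ if $j=1$, and at most $\omega^{j-1}-A_{j-1}/4\le\omega^{k+1}$ otherwise. The remaining bits add at most $A_{k+1}$.

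By Lemma 3.1(3), increasing $u$ by one increases $\omega^{k+1}$ by an amount in $[1/(2P),3/(2P)]$. So among $2P+1$ consecutive shifts, one has $\omega^{k+1}$ within $1/P$ of $\mathbb Z+\sum_{j=1}^{k+1}A_j/2$. For that shift and every $j$, the fractional part of $\omega^j/A_j$ is within $1/100+2/b^2$ of $1/2$. ■

### 3.3 Dual variables

Consider the output of a scale $i$. Remove the linear part of the targets by setting
$$\tilde y(x)=y_i(x)+x/P-8P,\qquad \tilde y(t)=y_i(t)-t/P.$$
Let $\pi_g$ be the minimum of $\tilde y$ on $\mathcal R_g$. For $e<K$ let $p_e$ be the value $\pi_g$ of the right group starting at $eS$, and let $p_K$ be that of the last right group. Define the *slope* (for $e<K$) and the *flow* (for $e\le K$) by
$$s_e=\frac WS(p_e-p_{e+1}),\qquad 
\varphi_e=\frac{\#\{\text{free }t<eS\}-\#\{\text{free }x<eS\}}W.$$
We write $s^j,\varphi^j$ for their values in scale $i_j$.

The next lemma says that the slope is approximately the derivative of the cost at the flow.

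**Lemma 3.3.** Let $i\ge i_j$, and suppose the line has at most $W/4$ free vertices in scale $i$. Then $|\varphi_e|\le1/4$ and $s_e=O(P)$ for all $e$. Apart from at most $W$ exceptional segments, the following hold for all $|v|\le1/2$:
$$\varphi_e\ge v\ \Rightarrow\ s_e\ge\dot c^j_e(v)-O\big(A_j/\rho^j_e(v)\big),$$
$$\varphi_e\le v\ \Rightarrow\ s_e\le\dot c^j_e(v)+O\big(A_j/\rho^j_e(v)\big).$$

**Proof.** Write $c=c^j_e$ and $A=A_j$. By Property 1 and Lemmas 3.1 and 3.2, an edge $(x,t)$ of segment $e$ with shift $u$ satisfies
$$\begin{aligned}
\tilde y(x)+\tilde y(t)&\le-c(u/W)+4A&&\text{if it is matched,}\\
\tilde y(x)+\tilde y(t)&\ge-c(u/W)-4A&&\text{if it is live,}\\
\tilde y(x)+\tilde y(t)&\ge-12P&&\text{always.}
\end{aligned}\tag{5}$$
So if $x$ is matched to $t$ and adjacent to $t'$, then $\tilde y(t)\le\tilde y(t')+13P$. In particular, every matched $t\in\mathcal R_g$ has $\tilde y(t)\le\pi_g+13P$.

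The groups form a path $\mathcal L_0,\mathcal R_0,\mathcal L_1,\dots$. Counting the vertices in a prefix shows that consecutive groups are joined by at least $W-W/4$ matched edges. Hence $\mathcal L_{g+1}$ has a vertex matched into $\mathcal R_g$ and one matched into $\mathcal R_{g+1}$. This gives $|\pi_g-\pi_{g+1}|\le13P$, and so $s_e=O(P)$.

Call $e$ exceptional if it is the first or last segment, or if one of $e-1,e,e+1$ contains a free vertex. There are at most $W$ such segments. Fix any other $e$, and a live shift $u=vW$ with $|v|\le1$. Below, $x$ ranges over the left vertices of $e$, and $x+u_x$ is the mate of $x$. By (5),
$$\sum_x\big(\tilde y(x+u)-\tilde y(x+u_x)\big)\ge\sum_xc(u_x/W)-Sc(v)-8SA.\tag{6}$$

Both sets $\{x+u\}$ and $\{x+u_x\}$ contain $[eS+3W,(e+1)S-3W)$. Their other elements lie within $3W$ of $eS$ or of $(e+1)S$. Near these two points, the first set has $3W-u$ and $3W+u$ other elements. By counting matched vertices, the second has $3W-W\varphi_e$ and $3W+W\varphi_e$.

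All these elements are matched, so their $\tilde y$-values are $p_e+O(P)$ and $p_{e+1}+O(P)$ respectively. The left side of (6) is therefore
$$(u-W\varphi_e)(p_{e+1}-p_e)+O(WP)=-Ss_e(v-\varphi_e)+O(WP).$$
The same count, applied to positions in place of $\tilde y$-values, shows that the mean of $u_x/W$ is $\varphi_e+O(W/S)$. We have $|\dot c|\le4$ on $[-3,3]$ and $WP/S=1/P\le A$. Jensen's inequality and (6) now give
$$c(v)\ge c(\varphi_e)+s_e(v-\varphi_e)-O(A).\tag{7}$$
Taking live values of $v$ near $\pm1$ shows that $s_e=O(1)$. Every point of $[-1,1]$ is within $O(1/P)$ of a live value, so (7) holds on all of $[-1,1]$.

Finally, let $|v|\le1/2$, $\varphi_e\ge v$ and $\rho=\rho^j_e(v)$. Applying (7) at $v-\rho$ and using convexity gives $s_e\ge\dot c(v-\rho)-O(A/\rho)$. On $[v-\rho,v]$ we have $\ddot c\le4A/\rho^2$, which proves the first implication. The second is symmetric. ■

We will sum these inequalities over intervals of segments. The exceptional segments change such a sum by $O(WP)=O(\varepsilon RA_j)$. We include this in our error terms without further mention.

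Call stage $j\le k$ *cheap* if $\sum_{i>i_j}2^{i_j-i}d_i\le2T_0/k$.

**Lemma 3.4.** If $T\le T_0$, at least $k/2$ stages are cheap. If stage $j$ is cheap, then the slopes $s$ of any scale $i\ge i_j$ satisfy
$$\Big|\sum_{e\in J}(s_e-s^j_e)\Big|\le\varepsilon RA_j$$
for every interval $J$ of segments.

**Proof.** Summed over all stages, each $d_i$ has coefficient at most 1. This gives the first claim. For a cheap stage, $\|y_i-y_{i_j}\|_\infty\le2T_0A_j/k$, and each $p_e$ changes by at most this amount. The sum over $J$ telescopes, so its absolute value is at most $4WT_0A_j/(Sk)\le\varepsilon RA_j$. ■

### 3.4 Created artificial vertices

Here $b=1/\varepsilon$. If a line has more than $W/4$ free vertices in some scale $i_j$, it has already contributed $W/4$ to $C$, and the adversary adds no more bumps to it. We now consider a line on which this does not happen.

In stage $j$, write $A=A_j$ and $r_e=\rho^j_e(\varphi^j_e)$. The adversary runs the following steps.

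- **Partition.** Scan the segments from left to right and cut them into blocks. A block that starts at $e$ has *radius* $r=r_e$. It is *full*, and ends, when it reaches $2\lceil Rr\rceil$ segments. It ends earlier if the line ends or the next segment $e'$ has $r_{e'}\notin[r/2,2r]$.
- **Centering.** For each full block, with halves $I_1$ and $I_2$, set $a_e=\varphi^j_e+q$ on the block. Here $q$ is the unique real number with $\sum_{e\in I_1}(\dot c^j_e(a_e)-s^j_e)=0$.
- **Perturbation.** For each $e\in I_2$, add the bump with center $a_e$, width $r$ and sign $\sigma$. Take $\sigma=1$ if $\sum_{e\in I_2}(\dot c^j_e(a_e)-s^j_e)\ge0$, and $\sigma=-1$ otherwise.

We check that these bumps are allowed. Lemma 3.3 is already available for scale $i_j$, since we may apply it to the continuation with no further bumps. It gives $\sum_{I_1}(\dot c^j_e(\varphi^j_e)-s^j_e)=O(RA)$. For $e$ in the block and $|v-\varphi^j_e|\le r/(6\varepsilon)$, we have $\rho^j_e(v)\in[r/3,3r]$. In this range the sum defining $q$ increases at rate at least $RA/(9r)$. Hence $q=O(r)$ and $\rho^j_e(a_e)\in[r/3,3r]$, as required.

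By construction,
$$\sum_{e\in I_1}\big(\dot c^{j+1}_e(a_e)-s^j_e\big)=0,\qquad
\Big|\sum_{e\in I_2}\big(\dot c^{j+1}_e(a_e)-s^j_e\big)\Big|\ge\gamma RA.\tag{8}$$
So the two halves call for different changes of the flow. Let $\Delta^j_e=\varphi^{j+1}_e-\varphi^j_e$.

**Lemma 3.5.** If stage $j$ is cheap, then $\max\Delta^j_e-\min\Delta^j_e>\beta r$ on each full block of radius $r$.

**Proof.** For $e$ in the block and $|v-a_e|\le r$, we have $\rho^{j+1}_e(v)=\Theta(\varepsilon r)$ and $\ddot c^{j+1}_e(v)=\Theta(A/r^2)$. So the error in Lemma 3.3, applied with index $j+1$, is $O(\varepsilon A/r)$.

Suppose $\varphi^{j+1}_e\ge a_e+\beta r$ on the whole block. Then Lemma 3.3 and the first part of (8) give
$$\sum_{e\in I_1}(s^{j+1}_e-s^j_e)\ge\Omega(\beta RA)-O(\varepsilon RA),$$
contrary to Lemma 3.4. Likewise, $\varphi^{j+1}_e\le a_e-\beta r$ cannot hold on the whole block.

Now $\varphi^{j+1}_e-a_e=\Delta^j_e-q$. If the lemma fails, it follows that $|\varphi^{j+1}_e-a_e|\le2\beta r$ throughout the block. Then Lemma 3.3 and the second part of (8) give
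$$\Big|\sum_{e\in I_2}(s^{j+1}_e-s^j_e)\Big|\ge\gamma RA-O(\beta RA).$$
This again contradicts Lemma 3.4. ■

The algorithm could try to avoid full blocks by making $r_e$ irregular along the line. The next lemma shows that this also requires changes of the flow. Let $U_j$ be the sum of the radii of the full blocks in stage $j$, and put
$$X_j=\sum_{e=0}^{K-2}|\Delta^j_{e+1}-\Delta^j_e|,\qquad
\Gamma_j=\sum_{e=0}^{K-2}\sup_v\big|\rho^j_{e+1}(\varphi^j_{e+1}+v)-\rho^j_e(\varphi^j_e+v)\big|.$$

**Lemma 3.6.** We have $\Gamma_1=0$, and for $j\le k$,
$$\frac1{5k}-2\Gamma_j\le U_j\le\frac1{2k},\qquad \Gamma_{j+1}\le\varepsilon(2\Gamma_j+U_j+X_j).$$

**Proof.** The function $\rho^1$ is constant, so $\Gamma_1=0$. A full block has at least $2Rr$ segments and $K=R/k$, so $U_j\le1/(2k)$.

Every block has at most $4Rr$ segments. If a block is neither full nor last, then $r_e$ changes by at least $r/2$ between its first segment and that of the next block. The radii of these blocks therefore sum to at most $2\Gamma_j$. Hence $K\le4R(U_j+2\Gamma_j+b^{-k})$, which gives the lower bound on $U_j$.

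For the recurrence, first replace $\varphi^{j+1}$ by $\varphi^j$ in the definition of $\Gamma_{j+1}$. After translating $v$ by $\Delta^j_e$, Lemma 3.1(1) shows that term $e$ changes by at most $\varepsilon|\Delta^j_{e+1}-\Delta^j_e|$. This accounts for $\varepsilon X_j$.

Suppose $e$ and $e+1$ lie in the same half $I_2$, or neither receives a bump. Then $\zeta_e(\varphi^j_e+v)=\zeta_{e+1}(\varphi^j_{e+1}+v)$ for all $v$. By (3) and (4), the term is at most $2\varepsilon$ times the corresponding term of $\Gamma_j$.

Every other pair lies at one of the two ends of some $I_2$. On a segment of $I_2$, Lemma 3.1(2) gives $|b\rho^{j+1}_e-\rho^j_e|\le r/10$. So these pairs add at most $\varepsilon U_j$ beyond $\varepsilon$ times their terms in $\Gamma_j$. ■

**Theorem 3.7.** Assume (1). For every deterministic scaling algorithm there is a bipartite input on $n$ vertices for which $T>T_0$ or $C=\Omega(n\ell^2/T_0)$. This holds however the bits after the first $\ell$ are chosen. In particular, some input has $T+C=\Omega(\sqrt n\,\ell)$.

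**Proof.** Suppose $T\le T_0$. Consider a line with at most $W/4$ free vertices in every scale $i_j$. Let $X,U,\Gamma$ be the sums of $X_j,U_j,\Gamma_j$ over $j\le k$. We claim that $X\ge\beta/20$.

We may assume $X\le1/2$. Lemma 3.6 gives $U\le1/2$ and $\Gamma\le\varepsilon(2\Gamma+1)$, so $\Gamma\le2\varepsilon$. By Lemmas 3.4–3.6,
$$X\ge\beta\sum_{j\text{ cheap}}U_j\ge\beta\Big(\frac1{10}-4\varepsilon\Big)\ge\frac\beta{20}.$$

By the definition of the flow, at least $WX_j$ vertices of the line lie in exactly one of $F_{i_j}$ and $F_{i_{j+1}}$. Since $F_0=\emptyset$, vertices enter the free set at least as often as they leave it. So the line contributes at least $WX/2\ge\beta W/40$ to $C$.

Every other line contributes at least $W/4$. By (2), $C=\Omega(nk^2/T_0)$, and $k=\Theta(\ell)$. For the last claim take $\alpha=1/3$ and $T_0=\sqrt n\,\ell$. ■

### 3.5 Surviving artificial vertices

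The changes of flow forced above may cancel one another. To bound $f$, we instead force the *final* flow to be far from affine at many different lengths. Here $b=k/\varepsilon$. Since $K$ is a power of two, we can speak of dyadic intervals of segments.

In stage $j$, write $A=A_j$. A *tube* $(I,a)$ consists of a dyadic interval $I$ and an affine function $e\mapsto a_e$ with slope at most $k/R$ in absolute value. Its *width* is $r=|I|/R$. We require
$$|a_e|\le1/3\quad\text{and}\quad r/4\le\rho^j_e(a_e)\le4r\qquad\text{for all }e\in I.$$
Its *region* is $\{(e,v):e\in I,\ |v-a_e|\le r\}$. The tube is *quiet* if
$$\Big|\sum_{e\in J}\big(s^j_e-\dot c^j_e(a_e)\big)\Big|\le\beta RA\qquad\text{for every interval }J\subseteq I.$$
A quiet tube is an affine piece of flow that the current duals could support. The adversary spoils all of them as follows.

- **Selection.** Choose a maximal family of quiet tubes with disjoint regions. It is finite, because $r\ge1/(4P)$.
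- **Perturbation.** For each chosen tube and each $e\in I$, add the bump with center $a_e$, width $r$ and $\sigma=\chi_e$. Here $\chi$ rises linearly from 0 to 1 on the sixth eighth of $I$, falls back to 0 on the seventh, and vanishes elsewhere. Thus $\sum_e\chi_e=|I|/8$.

**Lemma 3.8.** $|\rho^j_{e+1}(v)-\rho^j_e(v)|\le\beta/R$ for all $j,e,v$.

**Proof.** We use induction on $j$. Let $\rho=\rho^j_e(v)\ge1/P$. Then $\rho^j_{e+1}(v)\in[\rho/2,2\rho]$.

At most two tubes contribute to $\zeta_e(v)$ and $\zeta_{e+1}(v)$, and each has $r=\Theta(\rho)$. The contribution of a tube is $\chi_er^{-2}h''((v-a_e)/r)$, which changes by $O(k/(Rr^3))$ from $e$ to $e+1$. By (3) and (4),
$$b\,|\rho^{j+1}_{e+1}(v)-\rho^{j+1}_e(v)|\le2\beta/R+O(k/R).$$
Dividing by $b=k/\varepsilon$ gives $O(\varepsilon/R)\le\beta/R$. ■

Now let $\varphi$ and $s$ belong to the last scale, on a line with at most $W/4$ free vertices in that scale. The *chord* of a dyadic interval $I=[e_1,e_2)$ is the affine function that agrees with $\varphi$ at $e_1$ and $e_2$. Let $\operatorname{dev}(I)$ be the largest distance between $\varphi$ and the chord on $I$, and let $\operatorname{var}(I)=\sum_{e\in I}|\varphi_{e+1}-\varphi_e|$. Call $I$ *straight* if
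$$\operatorname{var}(I)\le k|I|/R\quad\text{and}\quad\operatorname{dev}(I)\le\varepsilon|I|/R.$$

For a segment $e$, put $\rho=\rho^j_e(\varphi_e)$. Let $I_j(e)$ be the dyadic interval containing $e$ whose length lies in $(R\rho/2,R\rho]$. Let $\hat I_j(e)$ be its dyadic ancestor that is 16 times as long. By Lemma 3.1(2), these intervals exist and have different lengths for different $j$.

**Lemma 3.9.** If stage $j$ is cheap, then $\hat I_j(e_0)$ is not straight for any segment $e_0$.

**Proof.** Suppose $\hat I=\hat I_j(e_0)$ is straight. Let $a^*$ be its chord and $r^*=|I_j(e_0)|/R$. By Lemmas 3.1(1) and 3.8,
$$\rho^j_e(v)\in[r^*/2,\,3r^*]\qquad\text{for }e\in\hat I,\ |v-\varphi_{e_0}|\le100kr^*.\tag{9}$$
In this range $\ddot c^{j+1}_e=\Theta(A/(r^*)^2)$. On $\hat I$, both $\varphi$ and $a^*$ stay within $16kr^*$ of $\varphi_{e_0}$. Hence $(I_j(e_0),a^*)$ is a tube.

We also have $|\varphi_e-a^*_e|\le16\varepsilon r^*$ on $\hat I$. Lemma 3.3 with index $j+1$, together with Lemma 3.4, therefore gives
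$$\sum_{e\in J}\big(s^j_e-\dot c^{j+1}_e(a^*_e)\big)=O(\varepsilon RA)\qquad\text{for every interval }J\subseteq\hat I.\tag{10}$$

Suppose the region of $(I_j(e_0),a^*)$ meets no chosen region. Then $\dot c^{j+1}_e(a^*_e)=\dot c^j_e(a^*_e)$ on $I_j(e_0)$. By (10) the tube is quiet, contrary to maximality.

So it meets the region of a chosen tube $(I,a)$, of width $r$. At a common point $\rho^j$ lies in $[r/5,5r]$, so (9) gives $r^*/10\le r\le15r^*$. Hence $I\subseteq\hat I$. Also $|a_e-a^*_e|\le r+r^*+2kr\le46kr^*$ on $I$, so $a$ stays in the range of (9).

The chosen regions are disjoint, so $\dot c^{j+1}_e(a_e)=\dot c^j_e(a_e)+\chi_e\gamma A/r$. Combining (10) with the quietness of $(I,a)$, we get
$$\sum_{e\in J}\Big(\dot c^{j+1}_e(a^*_e)-\dot c^{j+1}_e(a_e)+\chi_e\frac{\gamma A}r\Big)=O(\beta RA)\qquad\text{for every interval }J\subseteq I.\tag{11}$$

Let $\mu$ be the maximum of $|a^*-a|$ on the left half of $I$, where $\chi=0$. The function $a^*-a$ is affine. So this half contains an interval $J$ of length at least $|I|/10$ on which it has constant sign and absolute value at least $\mu/2$. For this $J$, (11) gives $\mu=O(\beta r)$.

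It follows that $a^*-a=O(\beta r)$ on all of $I$. Taking $J=I$ in (11) now gives $\gamma RA/8=O(\beta RA)$, a contradiction. ■

It remains to show that a function which is not straight at many lengths has large variation. The next lemma is a dyadic form of the square-function estimates of Dorronsoro [3] and Jones [11], combined with the Calderón–Zygmund decomposition [1]. We include a proof.

**Lemma 3.10.** Let $B=\operatorname{var}([0,K))$, $\theta=4B/K$ and $\lambda>0$. There is a set $\mathcal G$ of at least $3K/4$ segments with two properties.

1. Every dyadic interval $I$ that meets $\mathcal G$ has $\operatorname{var}(I)\le\theta|I|$.
2. The dyadic intervals that meet $\mathcal G$ and have $\operatorname{dev}(I)>\lambda|I|$ have total length at most $8B/\lambda+128B^2/(\lambda^2K)$.

**Proof.** Call a dyadic interval $J$ *heavy* if it is maximal subject to $\operatorname{var}(J)>\theta|J|$. The heavy intervals are disjoint, have total length at most $K/4$, and satisfy $\operatorname{var}(J)\le2\theta|J|$. Let $\mathcal G$ be their complement. This gives part 1.

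Obtain $\psi$ from $\varphi$ by substituting the chord on each heavy interval. Its increments $g_e=\psi_{e+1}-\psi_e$ satisfy $|g_e|\le2\theta$ and $\sum|g_e|\le B$. So $\sum g_e^2\le8B^2/K$.

Let $I$ be an interval counted in part 2. Then $\psi=\varphi$ at its endpoints, and $|\psi-\varphi|\le2\theta|J|$ on each heavy $J\subseteq I$. So either $I$ contains a heavy $J$ with $|I|<4\theta|J|/\lambda$, or the deviation of $\psi$ satisfies $\operatorname{dev}_\psi(I)>\lambda|I|/2$. Intervals of the first kind have total length at most $\sum_J8\theta|J|/\lambda\le8B/\lambda$.

For a dyadic $J$ with $|J|\ge2$, let $\mu_J$ be the distance of $\psi$ from its chord at the midpoint of $J$. Up to sign, $2\mu_J/\sqrt{|J|}$ is a Haar coefficient of $g$. Therefore $\sum_J4\mu_J^2/|J|\le\sum g_e^2$.

Repeated bisection gives $\operatorname{dev}_\psi(I)\le\sum_{l\ge0}\max_J\mu_J$, where $J$ ranges over the dyadic subintervals of $I$ of length $2^{-l}|I|$. By Cauchy–Schwarz, $\operatorname{dev}_\psi(I)^2\le4\sum_l2^{l/2}\sum_J\mu_J^2$. Dividing by $|I|=2^l|J|$ and summing over $I$,
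$$\sum_I\frac{\operatorname{dev}_\psi(I)^2}{|I|}\le16\sum_J\frac{\mu_J^2}{|J|}\le\frac{32B^2}K.$$
So intervals of the second kind have total length at most $128B^2/(\lambda^2K)$. ■

**Theorem 3.11.** Assume (1). For every deterministic scaling algorithm there is a bipartite input on $n$ vertices for which $T>T_0$ or
$$f=\Omega\big(n(\ell/\log\ell)^{3/2}/T_0\big).$$
This holds however the bits after the first $\ell$ are chosen, and even if Property 1 is required only in the last scale. In particular, some input has $T+f=\Omega(\sqrt n(\ell/\log\ell)^{3/4})$.

**Proof.** Suppose $T\le T_0$, and consider a line with at most $W/4$ free vertices in the last scale. It has at least $WB$ free vertices, so $B\le1/4$ and $\theta\le1/K=k/R$.

Apply Lemma 3.10 with $\lambda=\varepsilon/R$. By Lemmas 3.4 and 3.9, every $e\in\mathcal G$ lies in at least $k/2$ distinct dyadic intervals that are not straight. By part 1 of Lemma 3.10, each of them has $\operatorname{dev}(I)>\lambda|I|$. Put $\xi=B/(\lambda K)=Bk/\varepsilon$. Part 2 gives
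$$3k/8\le8\xi+128\xi^2.$$
Hence $\xi=\Omega(\sqrt k)$ and $B=\Omega(1/\sqrt k)$.

So every line has $\Omega(W/\sqrt k)$ free vertices. By (2), $f=\Omega(nk^{3/2}/T_0)$, and $k=\Theta(\ell/\log\ell)$. This subsection applied Lemma 3.3 only to the last scale. For the final claim take $\alpha=1/3$ and $T_0=\sqrt n(\ell/\log\ell)^{3/4}$. ■

## 4 A Scaling Rule with Fewer Free Vertices

We now show that the exponent $3/4$ cannot be raised on bipartite graphs. The rule is a proximal step, in the sense of Rockafellar [17], tilted by the imbalance left by the previous scale. With this tilt, the bound on the *squared* imbalance grows linearly with the number of scales.

### 4.1 The main procedure

We return to weights in $[0,1)$, and write $x$ for left vertices and $t$ for right vertices. For prices $p$ on the right vertices, define the convex function
$$g_i(p)=\sum_tp(t)+\sum_x\max_{t\text{ adjacent to }x}\big(w_i(x,t)-p(t)\big).$$
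Let each $x$ divide one unit of load among the neighbors attaining its maximum. The subgradients of $g_i$ at $p$ are exactly the resulting vectors $\delta(t)=1-\operatorname{load}(t)$.

Let $D\ge16L\ln(16L)$ be an even integer, and put $\lambda=16\ln(16L)/D^2$. Then $\lambda DL\le1$. Start with $y_0=0$, $p_0=0$ and $\delta_0=0$. Since $w_0=0$ and $G$ has a perfect matching, $\delta_0$ is a subgradient of $g_0$ at $p_0$. Scale $i$ has two steps.

- **Dual step.** Set $p_i=p_{i-1}+2^{-i}z_i$, where $z_i$ minimizes
$$2^ig_i(p_{i-1}+2^{-i}z)-\langle\delta_{i-1},z\rangle+\tfrac\lambda2\|z\|_2^2\qquad\text{subject to }\|z\|_\infty\le D.$$
By optimality, we can choose a subgradient $\delta_i$ of $g_i$ at $p_i$ with
$$\delta_{i-1}-\delta_i=\lambda z_i+\nu_i.\tag{12}$$
Here $\nu_i(t)$ can be positive only if $z_i(t)=D$, and negative only if $z_i(t)=-D$.
- **Matching step.** Set $y_i(t)=p_i(t)$ and $y_i(x)=\max_t(w_i(x,t)-p_i(t))$. Let $M_i$ be a maximum cardinality matching of the tight edges.

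Property 1 holds, and $d_i\le D+1$. Discarding all load above 1 leaves a fractional matching of tight edges of size $n/2-\|\delta_i\|_1/2$. Since $G$ is bipartite,
$$|F_i|\le\|\delta_i\|_1.\tag{13}$$

### 4.2 The number of free vertices

We first show that the constraint $\|z\|_\infty\le D$ has little effect.

**Lemma 4.1.** $\|\nu_i\|_1\le n/(4DL)$ for all $i\le L$.

**Proof.** We use induction on $i$, and write $z=z_i$. Suppose $x$ puts load on $t$ in scale $i-1$ and on $t'$ in scale $i$. Adding the two maximality conditions bounds $z(t')-z(t)$ by a difference of two new bits. So $z(t')\le z(t)+1$.

For an integer $s\ge0$, let $H(s)$ be the increase in scale $i$ of the total load on $\{t:z(t)>s\}$. By (12), $H$ is nonnegative and nonincreasing. Load that enters this set lands in the layer $\Lambda_s=\{t:s<z(t)\le s+1\}$. So $H(s)$ is at most the new load on $\Lambda_s$. One of the first $D/2$ layers has load at most $n/D$, and hence $H(D/2)\le n/D$.

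Let $D/2\le s\le D-2$, and put $o_s=\sum_{t\in\Lambda_s}\sum_{l<i}|\nu_l(t)|$. The vector $\nu_i$ vanishes on $\Lambda_s$. By (12) and $\lambda DL\le1$, the load on $\Lambda_s$ is at most $2|\Lambda_s|+o_s$. Therefore
$$H(s)-H(s+1)\ge\frac{\lambda D}2|\Lambda_s|\ge\frac{\lambda D}4\big(H(s)-o_s\big).$$
There are at least $D/4$ such values of $s$, and $\sum_so_s\le n/(4D)$ by induction. So the positive entries of $\nu_i$ sum to at most
$$H(D-1)\le\frac nD\exp\Big(-\frac{\lambda D^2}{16}\Big)+\frac{\lambda D}4\cdot\frac n{4D}\le\frac n{8DL}.$$

For the negative entries, consider the decrease of the load on $\{t:z(t)<-s\}$. It is at most the old load on $\{t:-s-1\le z(t)<-s\}$, and the same argument applies. ■

**Lemma 4.2.** $\|z_1+\dots+z_i\|_2^2\le4ni/\lambda$ for all $i\le L$.

**Proof.** Fix $i$. For $0\le j\le i$, put
$$Z_j=\sum_{j<l\le i}z_l,\qquad Y_j=2^j(p_i-p_j)=\sum_{j<l\le i}2^{j-l}z_l.$$
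We have $0\le g_i-g_j\le2^{-j}n/2$ everywhere. Adding the subgradient inequalities for $\delta_i$ and $\delta_j$ gives $\langle\delta_j-\delta_i,Y_j\rangle\le n/2$. Since $\|Y_j\|_\infty\le D$, equation (12) and Lemma 4.1 yield $\lambda\langle Z_j,Y_j\rangle\le n$.

Substituting $z_l=Z_{l-1}-Z_l$, we find
$$2Y_j=Z_j-\sum_{j<l\le i}2^{j-l}Z_l.$$
For $j<i$ let $\mu=\max_{j<l\le i}\|Z_l\|_2$. The coefficients $2^{j-l}$ sum to less than 1, so
$$\frac{2n}\lambda\ge\|Z_j\|_2^2-\mu\|Z_j\|_2\ge\frac{\|Z_j\|_2^2-\mu^2}2.$$
Thus $\|Z_j\|_2^2\le\mu^2+4n/\lambda$. Downward induction from $Z_i=0$ proves the claim. ■

**Theorem 4.3.** Let $L\ge2$, and let $D\ge16L\ln(16L)$ be even. On every bipartite graph with a perfect matching, the rule above is a scaling algorithm with
$$T\le(D+1)L\qquad\text{and}\qquad|F_i|=O\big(n\sqrt{L\log L}/D\big)\quad\text{for all }i.$$
For $L\le n^{1/3}$, a suitable $D$ gives $T+f=O(\sqrt n\,L^{3/4}(\log L)^{1/4})$.

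**Proof.** The bound on $T$ follows from $d_i\le D+1$. By (12), (13) and the two lemmas,
$$|F_i|\le\lambda\sqrt{n/2}\;\|z_1+\dots+z_i\|_2+\frac n{4D}\le n\sqrt{2\lambda L}+\frac n{4D}.$$
This is $O(n\sqrt{L\log L}/D)$. Finally take $D=\Theta(\sqrt n(\log L/L)^{1/4})$, which is at least $16L\ln(16L)$ when $L\le n^{1/3}$ and $n$ is large. ■

## References

[1] A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Math.*, 88:85–139, 1952.

[2] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. 63rd FOCS*, 2022.

[3] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95:21–31, 1985.

[4] R. Duan. A simpler scaling algorithm for weighted matching in general graphs. Preprint.

[5] R. Duan, S. Pettie, and H.-H. Su. Scaling algorithms for weighted matching in general graphs. *ACM Trans. Algorithms*, 14(1), 2018. arXiv:1411.1919.

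[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.

[7] H. N. Gabow. Data structures for weighted matching and nearest common ancestors with linking. In *Proc. 1st SODA*, pages 434–443, 1990.

[8] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 18(5):1013–1036, 1989.

[9] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for general graph-matching problems. *J. ACM*, 38(4):815–853, 1991.

[10] F. Hegerfeld and S. Kratsch. On adaptive algorithms for maximum matching. arXiv:1904.11244, 2019.

[11] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[12] L. K. binti Khalil and C. Konrad. Constructing large matchings via query access to a maximal matching oracle. In *Proc. 40th FSTTCS*, 2020.

[13] C. Konrad, K. K. Naidu, A. Walton, and Y. Wang. On the Assadi–Liu–Tarjan auction algorithm for bipartite matching: simplification, alternative analysis, and hard instance. arXiv:2607.07439, 2026.

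[14] K. Mirsohi, S. Irani, and M. T. Goodrich. A quantum scaling algorithm for maximum-weight perfect matching in general graphs. arXiv:2609.39457, 2026.

[15] K. Murota and A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Oper. Res. Lett.*, 42:361–366, 2014.

[16] OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.

[17] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14(5):877–898, 1976.

[18] S. Sakaue and T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. arXiv:2205.09961, 2022.
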